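\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oG}{\overline{G}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Weighted Unequal Error Protection over a\\ Quasi-Static Rayleigh Fading Channel to Within $O(1/n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message consisting of $K$ blocks of equal rate is sent in $n$ uses of a quasi-static Rayleigh fading channel whose state is known only to the receiver. A code is scored by a weighted sum of the marginal probabilities of decoding the blocks. Mahmood computed the asymptotic score of power-domain superposition (PDS) and left its optimality open. For any fixed $K$, rate, average SNR and strictly decreasing positive weights, we determine the best score over all codes up to $O(1/n)$. Under a per-codeword power constraint, it equals the PDS limit plus an explicit positive multiple of $(\ln n)/n$. Under an expected power constraint, the expansion has the same form, but its limit is the value of a concave water-filling problem. This value strictly exceeds the PDS limit exactly when the average SNR lies in one of $K$ explicit intervals. Under either constraint, requiring nested decoding costs at most $O(1/n)$. The converse rests on a pathwise identity for Gaussian channels that can be evaluated at the random SNRs at which the blocks become decodable.
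\end{abstract}

\begin{IEEEkeywords}
Unequal error protection, quasi-static fading, superposition coding, converse, finite blocklength regime.
\end{IEEEkeywords}

\section{Introduction}

Compressed data often consists of parts that differ in importance and that remain useful when other parts are lost. Multi-level reliability interfaces \cite{tung} let an application declare such priorities to the network without knowing the channel. The network must then decide how to protect each part. When the channel fades slowly and the transmitter cannot observe it, this amounts to deciding how strong the channel must be for each part to get through.

Mahmood \cite{mahmood} formulated this task as the maximization of a weighted sum of decoding probabilities. That work optimizes two schemes, power-domain superposition (PDS) and orthogonal resource allocation (ORA), and gives no upper bound for general codes. The present paper determines the optimal performance over all codes. For the model described below, with all parameters other than $n$ fixed, we obtain
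\begin{itemize}
\item the optimal performance up to $O(1/n)$ under a per-codeword power constraint, attained by PDS with normalized codewords (Theorem \ref{thm:max}),
\item the optimal performance up to $O(1/n)$ under the expected power constraint of \cite{mahmood}, attained by switching between at most two such codes (Theorem \ref{thm:av}),
\item the optimality of nested decoding up to $O(1/n)$ under both constraints (Corollary \ref{cor:nested}),
\item the exact set of SNRs at which the PDS limit is suboptimal under the expected power constraint (Theorem \ref{thm:gap}).
\end{itemize}

The model is that of \cite{mahmood}. Fix an integer $K\ge1$, a per-block rate $R>0$, and weights $d_1>\cdots>d_K>0$ summing to one. The blocklength $n$ tends to infinity through values for which $nR$ is an integer. The message $M=(M_1,\ldots,M_K)$ has independent blocks, each uniform on $\{1,\ldots,2^{nR}\}$. An encoder maps $M$ to $\bX\in\mathbb{C}^n$, and the channel output is
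\begin{align}
\bY=H\bX+\bZ,
\end{align}
where $M$, $H\sim\mathcal{CN}(0,\sigma^2)$ and $\bZ\sim\mathcal{CN}(\mathbf 0,\bI_n)$ are independent. A decoder maps $(\bY,H)$ to $(\widehat M_1,\ldots,\widehat M_K)$. The score of the code is
\begin{align}
S\coloneqq\sum_{i=1}^K d_i\,\PP(\widehat M_i=M_i). \label{obj}
\end{align}
We consider the maximal (per-codeword) and the expected power constraints,
\begin{align}
\|\bX\|^2&\le nP\quad\text{for every message}, \label{cmax}\\
\E\|\bX\|^2&\le nP. \label{cav}
\end{align}
Let $S_n^{\max}$ and $S_n^{\mathrm{av}}$ be the suprema of $S$ under (\ref{cmax}) and (\ref{cav}), respectively.

The main asymptotic result for PDS in \cite[Theorem 2]{mahmood} gives $\liminf_n S_n^{\mathrm{av}}\ge G^\star$, with $G^\star$ defined in (\ref{Gstar}) below. PDS is an instance of the broadcast approach \cite{shamai}, and superposition achieves the capacity region of the degraded Gaussian broadcast channel \cite{bergmans}. As observed in \cite{mahmood}, this does not settle the problem, since (\ref{obj}) rewards a block even when more important blocks are lost. A general code may also become reliable gradually as the SNR grows, and it may protect the blocks in an order that depends on the message.

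For a single block, Yang, Durisi, Koch and Polyanskiy \cite{yang14} showed that the maximal rate is within $O((\ln n)/n)$ of the outage capacity, and Font-Segura, Martinez and Guill\'en i F\`abregas \cite{font} expanded the random-coding union bound around the outage probability. Wu \emph{et al.} \cite{wu} gave a zero-dispersion achievability result for two-user fading broadcast channels. For two receivers with fixed SNRs, Fong and Tan \cite{fong} proved the strong converse, and Tan \cite{tan26} recently determined the second-order region. The latter is the closest converse known to us. It resolves the rates to $o(n^{-1/2})$ at two prescribed SNRs. Here we need precision $O(1/n)$, for $K$ blocks and a continuum of SNRs.

Our converse couples all SNRs through one Brownian motion and treats the SNR at which a block becomes decodable as a stopping time. It starts from the pointwise I-MMSE relation of Venkat and Weissman \cite{venkat}. From this we derive Lemma \ref{lem:id}, a pathwise counterpart of the estimation-theoretic broadcast converse of Guo, Wu, Shamai and Verd\'u \cite{guo}. A preliminary localization step uses the concentration of information densities given the message, an idea from \cite{fong}. The achievability proof uses the random-coding union bound \cite{ppv} with an $n^{-1/2}$ refinement of the pairwise error probability, as in \cite{tt15}. The benefit of on-off transmission under long-term power constraints is known for a single message; see, e.g., \cite{huang,yang15}.

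Section \ref{sec:prelim} collects notation and standard tools. Sections \ref{sec:max} and \ref{sec:av} state the results for the two power constraints, and Section \ref{sec:comp} compares them. The converse and achievability proofs occupy Sections \ref{sec:conv} and \ref{sec:ach}. The supporting results are proved in the appendices.

\section{Preliminaries \label{sec:prelim}}

We write $[j]=\{1,\ldots,j\}$, with $[0]=\emptyset$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Inequalities between vectors are componentwise, and $x^\downarrow$ is the nonincreasing rearrangement of $x$. The letter $C$ denotes a finite constant that may change from line to line. Constants may depend on $K,R,P,\sigma^2$ and the weights, but never on $n$ or on the code. All estimates are for $n$ larger than such a constant. Define
\begin{align}
b\coloneqq2^R,\qquad \theta\coloneqq\frac{b-1}{P\sigma^2},\qquad \varepsilon\coloneqq\frac{\ln n}{2n},\qquad t_{\max}\coloneqq P\sigma^2\ln n.
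\end{align}
As in \cite{mahmood}, let $g(x)=e^{-\theta/x}$ for $x>0$, with $g(0)=0$, and let $\psi(y)=y^2e^{-y}$. The function $\psi$ increases on $(0,2]$, where its inverse is $s\mapsto-2W_0(-\sqrt s/2)$ and $W_0$ is the principal Lambert branch. We have $g'(0)=0$ and, with $y=\theta/x$,
\begin{align}
g'(x)=\frac{\psi(y)}{\theta},\qquad \frac{xg''(x)}{g'(x)}=y-2,\qquad \frac{x^2g'''(x)}{g'(x)}=y^2-6y+6. \label{gder}
\end{align}

For $x\in[0,\infty)^K$, define
\begin{align}
G(x)\coloneqq\sum_{i=1}^Kd_ig(x_i),\qquad c(x)\coloneqq\sum_{i=1}^Kb^{i-1}x_i,\qquad w(x)\coloneqq\sum_{i=1}^K\Big(i+\frac1{b-1}\Big)b^{i-1}x_i,
\end{align}
and let $\mathcal S_K=\{x\ge0:c(x)=1\}$. By \cite[Theorem 2, Corollary 1 and (42)]{mahmood}, the asymptotic PDS score is
\begin{align}
G^\star\coloneqq\max_{x\in\mathcal S_K}G(x). \label{Gstar}
\end{align}
We also use the linear functions
\begin{align}
\beta_j(x)\coloneqq\sum_{i>j}b^{i-j-1}x_i\quad(0\le j\le K),\qquad w_j(x)\coloneqq b^j\Big(\beta_j(x)+\frac{x_j}{b-1}\Big)\quad(1\le j\le K).
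\end{align}
They satisfy $\beta_0=c$, $\beta_{j-1}=x_j+b\beta_j$ and $\sum_jw_j=w$.

\begin{definition}
Let $0\le\ell\le K$. A vector $x$ is \emph{$\ell$-layered} if $x_1>\cdots>x_\ell>0$ and $x_i=0$ for $i>\ell$. Its \emph{thresholds} are $t_j=(b-1)/x_j$ for $j\le\ell$.
\end{definition}

For an $\ell$-layered vector, we have $t_1<\cdots<t_\ell$, $\beta_\ell=0$ and, for $j\le\ell$,
\begin{align}
1+\beta_{j-1}t_j=b(1+\beta_jt_j),\qquad w_j=b^j\Big(\beta_j+\frac1{t_j}\Big)=b^{j-1}\Big(\beta_{j-1}+\frac1{t_j}\Big). \label{alg}
\end{align}

The instantaneous SNR $\gamma=P|H|^2$ satisfies $\PP(\gamma>t)=g((b-1)/t)$ and $\PP(\gamma>t_{\max})=1/n$. From now on, $\bX$ denotes the codeword multiplied by $\sqrt{2/P}$ and viewed in $\mathbb R^{2n}$. Its normalized power is $\Pi=\Pi(M)\coloneqq\|\bX\|^2/(2n)$, so the two constraints read $\Pi\le1$ and $\E\Pi\le1$. Let $\bB$ be a standard Brownian motion in $\mathbb R^{2n}$, independent of $(M,H)$, and set
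\begin{align}
\bY_t\coloneqq t\bX+\bB_t,\qquad t\ge0. \label{bm}
\end{align}
Given $(M,H)$, the channel output multiplied by $\sqrt{2P}\,\overline H$ has the law of $\bY_\gamma$. We may therefore assume that the decoder observes $(\bY_\gamma,H)$.

\begin{definition}\label{def:pds}
Let $x$ be $\ell$-layered and put $\alpha_j=\beta_{j-1}(x)-\beta_j(x)$. The \emph{normalized PDS code} for $x$ draws independent vectors $\bC_j(m_j)\sim\mathcal N(\mathbf 0,\alpha_j\bI_{2n})$, for $j\le\ell$ and $m_j\in[2^{nR}]$, and transmits
\begin{align}
\bX=\sqrt{2n\,c(x)}\;\frac{\sum_{j\le\ell}\bC_j(M_j)}{\big\|\sum_{j\le\ell}\bC_j(M_j)\big\|},
\end{align}
with $\bX=\mathbf 0$ if $\ell=0$. Thus $\Pi=c(x)$. At SNR $t$, the successive interference cancellation (SIC) decoder chooses, for $j=1,\ldots,\ell$, the index $\widehat M_j$ that minimizes $\|\bY_t-t\sum_{i<j}\bC_i(\widehat M_i)-t\bC_j(m_j)\|$ over $m_j$.
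\end{definition}

Besides It\^o's formula and optional stopping, we use three standard facts \cite{revuz,blm}.
\begin{itemize}
\item \emph{Ville's inequality.} A positive continuous martingale $L$ started at $1$ satisfies $\PP(\sup_t\ln L_t\ge y)\le e^{-y}$.
\item \emph{The Burkholder--Davis--Gundy inequality.} For $q\ge2$, a continuous martingale $N$ started at $0$ satisfies $\|\sup_{s\le t}|N_s|\|_q\le C_q\|\langle N\rangle_t^{1/2}\|_q$.
\item \emph{Gaussian concentration.} If $f$ is $L$-Lipschitz, then $\PP(|f(\bB_t)-\E f(\bB_t)|>y)\le2e^{-y^2/(2L^2t)}$.
\end{itemize}

\section{Main Results under the Maximal Power Constraint \label{sec:max}}

Let $\cX^\star$ be the set of maximizers in (\ref{Gstar}).

\begin{theorem}\label{thm:max}
For any fixed $K\ge1$, $R,P,\sigma^2>0$ and $d_1>\cdots>d_K>0$,
\begin{align}
S_n^{\max}=G^\star+\kappa\,\frac{\ln n}{n}+O\Big(\frac1n\Big),\qquad\text{where}\quad \kappa\coloneqq\frac12\max_{x\in\cX^\star}d_1g'(x_1)\,w(x)>0. \label{mainmax}
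\end{align}
The normalized PDS code for any $x$ attaining the maximum in $\kappa$ achieves this expansion.
\end{theorem}
\textit{Proof:} See Sections \ref{sec:conv} and \ref{sec:ach}.

\begin{remark}
It is argued heuristically in \cite[Section V]{mahmood} that asymptotically optimal power splits should remain good at finite blocklength. Theorem \ref{thm:max} gives a precise statement of this kind. One power split, independent of $n$, comes within $O(1/n)$ of the best code satisfying (\ref{cmax}).
\end{remark}

The problem (\ref{Gstar}) is not concave, and Theorem \ref{thm:max} assumes neither uniqueness nor nondegeneracy of its solution. The next lemma shows that nondegeneracy always holds, including for maximizers on the secondary Lambert branch described in \cite{mahmood}.

\begin{lemma}\label{lem:max}
The set $\cX^\star$ is finite. Each $x^\star\in\cX^\star$ is $\ell$-layered for some $\ell\ge1$ and, with $\lambda=d_1g'(x_1^\star)$, satisfies
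\begin{align}
d_ig'(x_i^\star)=\lambda b^{i-1},\qquad i\le\ell. \label{kkt}
\end{align}
There are $a_0\ge0$ and $a_1>0$ such that, for all $x\ge0$ near $x^\star$ and $r=c(x)-c(x^\star)$,
\begin{align}
G(x)\le G(x^\star)+\lambda r+a_0r^2-a_1\sum_{i\le\ell}(x_i-x_i^\star)^2-a_1\sum_{i>\ell}x_i. \label{growth}
\end{align}
\end{lemma}
\textit{Proof:} See Appendix \ref{app:max}.

\section{Main Results under the Expected Power Constraint \label{sec:av}}

The least concave majorant of $g$ on $[0,\infty)$ is the continuously differentiable function
\begin{align}
\bar g(x)=\begin{cases}x/(e\theta)&0\le x\le\theta,\\ e^{-\theta/x}&x\ge\theta.\end{cases}
\end{align}
It equals $g$ exactly on $\{0\}\cup[\theta,\infty)$. Define
\begin{align}
\oG^\star\coloneqq\max_{x\in\mathcal S_K}\sum_{i=1}^Kd_i\bar g(x_i). \label{Gbar}
\end{align}
This is a water-filling problem with the strictly decreasing levels $\lambda_i\coloneqq d_i/(e\theta b^{i-1})$.

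\begin{lemma}\label{lem:av}
The problem (\ref{Gbar}) has a unique maximizer $\bar x$. With $\bar\lambda\coloneqq d_1\bar g'(\bar x_1)$, the following hold.
\begin{enumerate}
\item We have $\bar x_i=0$ if $\lambda_i<\bar\lambda$, $\bar x_i\in[0,\theta]$ if $\lambda_i=\bar\lambda$, and
\begin{align}
\bar x_i=\frac{\theta}{-2W_0\big(-\frac12\sqrt{\bar\lambda/(e\lambda_i)}\big)}>\theta\qquad\text{if }\lambda_i>\bar\lambda. \label{wf}
\end{align}
\item The maximum of $G(x)-\bar\lambda(c(x)-1)$ over $x\ge0$ is $\oG^\star$. Let $\overline\cX$ be its set of maximizers. If $\bar\lambda=\lambda_k$ for some $k$, then $\overline\cX=\{x^0,x^1\}$, where $x^0$ and $x^1$ are obtained from $\bar x$ by replacing $\bar x_k$ with $0$ and $\theta$, respectively. Otherwise, $\overline\cX=\{\bar x\}$.
\item Each $x^\star\in\overline\cX$ is $\ell$-layered for some $\ell\ge0$ and satisfies (\ref{kkt}) and (\ref{growth}) with $\lambda=\bar\lambda$ and $a_0=0$.
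\end{enumerate}
\end{lemma}
\textit{Proof:} See Appendix \ref{app:av}.

\begin{theorem}\label{thm:av}
For any fixed $K\ge1$, $R,P,\sigma^2>0$ and $d_1>\cdots>d_K>0$,
\begin{align}
S_n^{\mathrm{av}}=\oG^\star+\bar\kappa\,\frac{\ln n}{n}+O\Big(\frac1n\Big),\qquad\text{where}\quad\bar\kappa\coloneqq\frac12\bar\lambda\,w(\bar x)>0. \label{mainav}
\end{align}
The expansion is achieved by letting the message select one of the (at most two) normalized PDS codes for the vectors in $\overline\cX$.
\end{theorem}
\textit{Proof:} See Sections \ref{sec:conv} and \ref{sec:ach}.

The following corollary answers, up to $O(1/n)$, the question about nested decoding raised in \cite[Section I]{mahmood}.

\begin{corollary}\label{cor:nested}
The expansions (\ref{mainmax}) and (\ref{mainav}) remain valid if (\ref{obj}) is replaced by the nested score
\begin{align}
\sum_{i=1}^Kd_i\,\PP(\widehat M_1=M_1,\ldots,\widehat M_i=M_i). \label{nested}
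\end{align}
\end{corollary}
\begin{IEEEproof}
The nested score is at most $S$, and the lower bounds in Section \ref{sec:ach} are proved for (\ref{nested}).
\end{IEEEproof}

\section{Comparison between the Two Power Constraints \label{sec:comp}}

By Theorem \ref{thm:av}, the PDS limit $G^\star$ is optimal under (\ref{cav}) if and only if $\oG^\star=G^\star$. For $k\in[K]$, define
\begin{align}
A_k\coloneqq\sum_{i<k}\frac{b^{i-1}}{y_{i,k}},\qquad y_{i,k}\coloneqq-2W_0\bigg(-\frac12\sqrt{\frac{d_k}{e\,d_i\,b^{k-i}}}\bigg)\in(0,1).
\end{align}
These numbers do not depend on the SNR.

\begin{theorem}\label{thm:gap}
The $K$ intervals $(A_k,A_k+b^{k-1})$ are disjoint. If $1/\theta=P\sigma^2/(2^R-1)$ lies in one of them, then $\oG^\star>G^\star$. Otherwise, $\oG^\star=G^\star$.
\end{theorem}
\textit{Proof:} See Appendix \ref{app:gap}.

In the $k$th interval, the code of Theorem \ref{thm:av} always sends the first $k-1$ blocks and sends block $k$ for only a fraction of the messages. The first interval corresponds to $\theta>1$. For $\theta\ge2$, \cite[Theorem 5]{mahmood} gives $G^\star=d_1e^{-\theta}$, whereas $\oG^\star=d_1/(e\theta)$. The ratio $\oG^\star/G^\star=e^{\theta-1}/\theta$ is about $1.36$ at $\theta=2$ and is unbounded as the SNR decreases. For the example $R=0.1$, $(d_1,\ldots,d_4)=\frac1{14}(5,4,3,2)$ used in \cite{mahmood}, the second interval corresponds to approximately $0.42<\theta<0.77$.

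Neither expansion contains a term of order $n^{-1/2}$, and both optimal scores eventually approach their limits from above. We do not evaluate the constants in the $O(1/n)$ terms, so we make no claim about the sign of the gap at a particular blocklength.

\section{Proof of the Converse Parts of Theorems \ref{thm:max} and \ref{thm:av} \label{sec:conv}}

We treat both theorems together, with the following notation.

\textbf{Case 1 (maximal constraint):} Let $(G_0,\kappa_0,\cX)=(G^\star,\kappa,\cX^\star)$ and $\mu=0$. Consider any code with $\Pi\le\Pi_0\coloneqq1$.

\textbf{Case 2 (expected constraint):} Let $(G_0,\kappa_0,\cX)=(\oG^\star,\bar\kappa,\overline\cX)$. Put $\omega=k+1/(b-1)$ if $\bar\lambda=\lambda_k$ for some $k$, and $\omega=0$ otherwise. By Lemma \ref{lem:av} and the linearity of $w$ and $c$,
\begin{align}
w(x^\star)-\omega\,(c(x^\star)-1)=w(\bar x)\qquad\text{for all }x^\star\in\overline\cX. \label{omega}
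\end{align}
Let $\mu=\bar\lambda(1+\omega\varepsilon)$, and consider any code, with no restriction on its power.

In both cases, it suffices to prove
\begin{align}
S-\mu(\E\Pi-1)\le G_0+\kappa_0\frac{\ln n}{n}+\frac Cn. \label{goal}
\end{align}
Since the constant is uniform over codes, averaging (\ref{goal}) also covers random codes. In Case 2, a message with $\Pi(m)>1/\bar\lambda$ contributes a negative amount to $S-\mu\E\Pi$. Replacing its codeword by $\mathbf 0$, with the decoder unchanged, makes this contribution nonnegative and affects no other message. We may thus assume $\Pi\le\Pi_0\coloneqq1/\bar\lambda$.

\subsection{Decoding times}

Let $\mathbf x(m)$ be the codeword of $m$ and put $L_t(m)=\exp(\mathbf x(m)\cdot\bY_t-t\|\mathbf x(m)\|^2/2)$. For $\cI\subseteq[K]$, let $L_t^\cI$ be the average of $L_t(m)$ over the messages with $m_\cI=M_\cI$, and let $\cF_t^\cI=\sigma(M_\cI,\bY_s:s\le t)$. For $i\notin\cI$, the posterior probability of the transmitted value of block $i$ given $\cF_t^\cI$ is
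\begin{align}
\pi_i^\cI(t)=b^{-n}L_t^{\cI\cup\{i\}}/L_t^\cI. \label{post}
\end{align}
Set $\pi_i(t)=\min_{\cI\not\ni i}\pi_i^\cI(t)$. Taking this minimum allows us to examine the blocks in any order.

Let $\mathcal T$ be the finite set of all thresholds of vectors in $\cX$. Define
\begin{align}
\chi(t)&\coloneqq\frac1n+\sum_{\tau\in\mathcal T}\frac{n^{-1/2}}{(1+\sqrt n\,|t-\tau|)^2}, \label{chi}\\
T_i&\coloneqq\inf\{t\in[0,t_{\max}]:\pi_i(t)\ge\chi(t)\},\qquad \xi_i\coloneqq\frac{b-1}{T_i},
\end{align}
where $\inf\emptyset=\infty$. Each $T_i$ is a stopping time of $(\cF_t^{[K]})$, and it is positive because $\pi_i(0)=b^{-n}$. The boundary $\chi$ has height of order $n^{-1/2}$ near $\mathcal T$, which will produce the logarithmic term. Its mean is smaller: $\E\chi(\gamma)\le C/n$, since $\gamma$ has a bounded density.

Fix $H$ with $\gamma=t$. Then $\widehat M_i$ is $\cF_t^\cI$-measurable, and conditioning on $\cF^\cI_t$ shows that the event $\{\widehat M_i=M_i,\ \pi_i^\cI(t)<\chi(t)\}$ has probability at most $\chi(t)$. Hence
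\begin{align*}
\PP(\widehat M_i=M_i)\le\PP(T_i\le\gamma)+\PP(\gamma>t_{\max})+2^{K-1}\E\chi(\gamma).
\end{align*}
As $\gamma$ is independent of $T_i$, the first term equals $\E g(\xi_i)$. With $\Phi(x,\Pi)\coloneqq G(x)-\mu(\Pi-1)$, we obtain
\begin{align}
S-\mu(\E\Pi-1)\le\E\Phi(\xi,\Pi)+C/n. \label{reduce}
\end{align}

\subsection{A pathwise identity}

For $j\ge1$, let $\widehat\bX_u^j=\E[\bX\mid\cF_u^{[j]}]$. For $j=0$, we instead set $\widehat\bX_u^0=\mathbf 0$. Put $\be_u^j=\bX-\widehat\bX_u^j$. For $0\le u\le t$, define
\begin{align}
U_u^j(t)=\be_u^j\cdot(\bB_t-\bB_u),\qquad V_u(t)=\tfrac12\|\bB_t-\bB_u\|^2-n(t-u),\qquad N^j(t)=\int_0^t\be_s^j\cdot d\bB_s.
\end{align}
As processes in $t$, these are $(\cF_t^{[K]})$-martingales started at zero. Since $\|\be_u^j\|\le C\sqrt n$, the Burkholder--Davis--Gundy inequality gives
\begin{align}
\Big\|\sup_{u\le s\le t}\big(|U_u^j(s)|+|V_u(s)|+|N^j(s)|\big)\Big\|_8\le C\sqrt n\,(1+t). \label{bdg}
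\end{align}
For $p\ge0$, define
\begin{align}
J^j(t)&=\ln\frac{L_t(M)}{L_t^{[j]}},\\
\widetilde L_p^j(u,t)&=\int\exp\Big(\mathbf z\cdot(\bY_t-\bY_u)-\frac{t-u}2\|\mathbf z\|^2\Big)\,\mathcal N\Big(\widehat\bX_u^j,\frac{p}{1+pu}\bI_{2n}\Big)(d\mathbf z),\\
\Lambda_p^j(u,t)&=\ln\frac{\widetilde L_p^j(u,t)\,L_u^{[j]}}{L_t^{[j]}}.
\end{align}
Thus $\Lambda^j_p$ compares a Gaussian prediction of the output after time $u$ with the true prediction.

Let $\mathbb Q$ be the law under which $\bY$ is a standard Brownian motion independent of $M$. On $\cF_t^\cI$, we have $d\PP/d\mathbb Q=L_t^\cI$. Dividing a positive $\mathbb Q$-martingale of this filtration by $L_t^\cI$ therefore gives a $\PP$-martingale. In particular, $e^{\Lambda_p^j(u,t)}$, $e^{-J^j(t)}$ and $1/\pi_i^\cI(t)$ are $\PP$-martingales in $t$ for the filtrations indexed by $[j]$, $[K]$ and $\cI\cup\{i\}$, respectively. For fixed $p$ and $u$, Ville's inequality yields
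\begin{align}
\PP\Big(\sup_{t\ge u}\Lambda_p^j(u,t)\ge y\Big)\le e^{-y},\qquad\PP\Big(\sup_{t\ge0}\,(-J^j(t))\ge y\Big)\le e^{-y}. \label{ville}
\end{align}

For $0<s<t$, let $\nu_{s,t}$ be the probability measure on $[0,s]$ with density $t(t-s)/(s(t-u)^2)$ at $u$, and set
\begin{align}
\Xi^j(p,s,t)=\int_0^s\frac{(1+pu)U_u^j(t)-pV_u(t)+(1+pt)N^j(u)}{t}\,\nu_{s,t}(du)-\Big(p+\frac1s\Big)N^j(s). \label{Xij}
\end{align}

\begin{lemma}[Pathwise Identity]\label{lem:id}
Almost surely, simultaneously for all $\ell\ge1$ and all $\ell$-layered $x$,
\begin{align}
n\,(c(x)-\Pi)+\sum_{j=1}^\ell w_j\ln\pi_j^{[j-1]}(t_j)=\Xi(x)+\Theta(x), \label{id}
\end{align}
where $t_j,\beta_j,w_j$ are those of $x$, and
\begin{align}
\Xi(x)&=\frac{U_0^0(t_1)-\beta_0V_0(t_1)}{t_1}+\sum_{j=1}^{\ell-1}b^j\,\Xi^j(\beta_j,t_j,t_{j+1}), \label{Xi}\\
\Theta(x)&=w_1\Lambda_{\beta_0}^0(0,t_1)+\sum_{j=1}^{\ell-1}w_{j+1}\int\Lambda_{\beta_j}^j(u,t_{j+1})\,\nu_{t_j,t_{j+1}}(du)-w_\ell J^\ell(t_\ell). \label{Theta}
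\end{align}
The same holds after any relabeling of the blocks.
\end{lemma}
\textit{Proof:} See Appendix \ref{app:id}.

We apply this identity twice. Its first application, on a grid, bounds $\xi$ by a nearly feasible vector that depends only on the message.

\begin{lemma}\label{lem:coarse}
Let $\zeta=(\ln n)^{-2}$. There is a deterministic map $m\mapsto z(m)\in[0,\infty)^K$ such that
\begin{enumerate}
\item $c(z(m)^\downarrow)\le\Pi(m)+C\zeta$ for every $m$,
\item every nonzero coordinate of $z(m)$ is at least $1/(C\ln n)$,
\item $\PP(\xi\le z(M))\ge1-C/n$.
\end{enumerate}
\end{lemma}
\textit{Proof:} See Appendix \ref{app:coarse}.

Its second application is at the stopping times themselves. Let $x^\star\in\cX$ be $\ell$-layered with thresholds $t_j^\star$, and put $t_0^\star=0$. Fix $\delta>0$ with $3\delta<t_j^\star-t_{j-1}^\star$ for all $j\le\ell$. Define
\begin{align}
\mathcal U(x^\star)=\{|T_j-t_j^\star|\le\delta\text{ for }j\le\ell,\ \ T_j=\infty\text{ for }j>\ell\},\qquad\rho=1+\sqrt n\,\|\xi-x^\star\|.
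\end{align}

\begin{lemma}\label{lem:fine}
There are random variables $\Xi^\circ$ and $Q\ge0$, depending on $x^\star$, with
\begin{align}
\E[\Xi^\circ\mid M]=0,\qquad\E(\Xi^\circ)^2\le Cn,\qquad\E Q^4\le C, \label{finemom}
\end{align}
such that on $\mathcal U(x^\star)$,
\begin{align}
c(\xi)-\Pi\le\Delta\coloneqq\varepsilon\,w(x^\star)+\frac{\Xi^\circ+Q\rho^{3/2}}{n}. \label{fine}
\end{align}
\end{lemma}
\textit{Proof:} See Appendix \ref{app:fine}.

\subsection{Completion of the converse}

Choose $\delta$ so small that, for every $x^\star\in\cX$ and on $\mathcal U(x^\star)$, the vector $x=\xi$ satisfies (\ref{growth}) and $\lambda+2a_0r\ge0$. Call a message $m$ \emph{competitive} if $\Phi(z(m),\Pi(m))>G_0$. We first show that, for any fixed $\eta>0$ and all large $n$, each competitive $m$ has an $\ell$-layered vector $x^\star(m)\in\cX$ with
\begin{align}
\|z(m)-x^\star(m)\|<\eta,\qquad z_i(m)=0\ \text{ for }i>\ell,\qquad\Phi(z(m),\Pi(m))\le G_0+C\zeta. \label{comp}
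\end{align}

Write $z=z(m)$. These vectors are bounded by Lemma \ref{lem:coarse}. In Case 1, we have $G(z)>G_0$ and $c(z^\downarrow)\le1+C\zeta$. In Case 2, we have
\begin{align}
G_0<\Phi(z,\Pi(m))\le G(z)-\bar\lambda\,(c(z^\downarrow)-1)+C\zeta. \label{comp2}
\end{align}
Since the weights are strictly decreasing, $G(x)\le G(x^\downarrow)$ with equality only if $x=x^\downarrow$. Let $x$ be a limit point of such vectors $z$ along any sequence of codes with $n\to\infty$. In either case, the inequalities above force $x^\downarrow\in\cX$ and $G(x)=G(x^\downarrow)$, so $x\in\cX$. This proves the first assertion in (\ref{comp}), uniformly over codes.

For small $\eta$, the vector $z^\downarrow$ is also near $x^\star(m)$, and its last $K-\ell$ coordinates are a permutation of those of $z$. Apply (\ref{growth}) to $z^\downarrow$. In Case 1, use $r\le C\zeta$ and the fact that $\lambda r+a_0r^2$ is increasing near zero. In Case 2, use (\ref{comp2}). Both give
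\begin{align*}
G_0<\Phi(z,\Pi(m))\le G_0+C\zeta-a_1\sum_{i>\ell}z_i.
\end{align*}
This proves the third assertion. The second follows from part 2 of Lemma \ref{lem:coarse}, because $\zeta=o(1/\ln n)$.

Now suppose that $M$ is competitive, with $x^\star=x^\star(M)$, and that $\xi\le z(M)$. We claim that
\begin{align}
\Phi(\xi,\Pi)\le G_0+\kappa_0\frac{\ln n}n+\lambda'\frac{\Xi^\circ}{n}+C\frac{(\Xi^\circ)^2}{n^2}+C\frac{1+Q^4}{n}, \label{point}
\end{align}
where $\lambda'$ is the multiplier $\lambda$ of $x^\star$ in Case 1 and $\lambda'=\mu$ in Case 2.

On $\mathcal U(x^\star)$, combining (\ref{growth}) and (\ref{fine}) gives
\begin{align*}
\Phi(\xi,\Pi)&\le G_0+\lambda\Delta+a_0\Delta^2-a_1\|\xi-x^\star\|^2&&\text{in Case 1},\\
\Phi(\xi,\Pi)&\le G_0-\bar\lambda\omega\varepsilon\,(c(\xi)-1)+\mu\Delta-a_1\|\xi-x^\star\|^2&&\text{in Case 2}.
\end{align*}
On this event, $\rho^2\le Cn$ and $\varepsilon|c(\xi)-c(x^\star)|\le C\rho/n$. Also $\varepsilon^2\le C/n$. Using the definition of $\kappa$ in Case 1 and (\ref{omega}) in Case 2, we obtain
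\begin{align*}
\Phi(\xi,\Pi)\le G_0+\kappa_0\frac{\ln n}n+\lambda'\frac{\Xi^\circ}n+C\frac{(\Xi^\circ)^2}{n^2}+\frac{C(\rho+Q\rho^{3/2}+Q^2\rho)-a_1(\rho-1)^2}{n}.
\end{align*}
By Young's inequality, the last numerator is at most $C(1+Q^4)$, which proves (\ref{point}) on $\mathcal U(x^\star)$.

Take $\eta$ small relative to $\delta$. Then $\xi\le z(M)$ and (\ref{comp}) imply $T_j\ge t_j^\star-\delta$ for $j\le\ell$ and $T_j=\infty$ for $j>\ell$. Outside $\mathcal U(x^\star)$, some $j\le\ell$ must therefore have $T_j>t_j^\star+\delta$, so $g(z_j(M))-g(\xi_j)$ exceeds a positive constant. By (\ref{comp}), $\Phi(\xi,\Pi)\le G_0-a_2$ for a constant $a_2>0$. For large enough $C$, we have $\lambda'y+Cy^2\ge-a_2$ for all real $y$. Hence (\ref{point}) holds here too.

If $M$ is not competitive and $\xi\le z(M)$, then $\Phi(\xi,\Pi)\le G_0$ by monotonicity. Since $\Phi\le1+\mu$ always, this bound and (\ref{point}) hold without the condition $\xi\le z(M)$ once $C\,\mathbf 1\{\xi\not\le z(M)\}$ is added to their right-hand sides. Now take expectations. For each of the finitely many $x^\star$, the event that $M$ is competitive with $x^\star(M)=x^\star$ is determined by $M$. The term linear in $\Xi^\circ$ therefore has mean zero. By (\ref{finemom}) and part 3 of Lemma \ref{lem:coarse},
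\begin{align*}
\E\Phi(\xi,\Pi)\le G_0+\kappa_0\frac{\ln n}n+\frac Cn.
\end{align*}
Together with (\ref{reduce}), this proves (\ref{goal}).

\section{Proof of the Achievability Parts of Theorems \ref{thm:max} and \ref{thm:av} \label{sec:ach}}

\begin{lemma}\label{lem:ach}
Fix an $\ell$-layered $x$ with $\ell\ge1$. For every message $m$ and $j\le\ell$, the normalized PDS code for $x$ satisfies, on average over its codebooks,
\begin{align}
\PP\big(\widehat M_1=M_1,\ldots,\widehat M_j=M_j,\ \gamma\ge t_1/2\,\big|\,M=m\big)\ge g(x_j)+\varepsilon\,b^{1-j}w_j(x)\,g'(x_j)-\frac Cn, \label{ach}
\end{align}
where $C$ may depend on $x$.
\end{lemma}
\textit{Proof:} See Appendix \ref{app:ach}.

If $x$ satisfies (\ref{kkt}), the sum of the right-hand sides of (\ref{ach}) with weights $d_j$ is
\begin{align}
G(x)+\varepsilon\lambda\,w(x)-O(1/n). \label{achsum}
\end{align}
Take $x\in\cX^\star$ attaining the maximum in $\kappa$. Every codeword then has $\Pi=1$, and some realization of the codebooks has nested score at least (\ref{achsum}). This completes the proof of Theorem \ref{thm:max}. The same argument proves Theorem \ref{thm:av} when $\overline\cX=\{\bar x\}$.

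Otherwise, $\bar\lambda=\lambda_k$ and $\bar x=(1-q)x^0+qx^1$ with $q=\bar x_k/\theta$. Use the normalized PDS code for $x^1$ when $M_k\le\lfloor q2^{nR}\rfloor$, and the code for $x^0$ otherwise. Since $c(x^1)>c(x^0)$, every realization satisfies $\E\Pi\le c(\bar x)=1$. Given the codeword, the statistic
\begin{align*}
\frac{\|\bY_t\|^2-2nt}{2nt^2}
\end{align*}
has mean $\Pi$ and variance $(2\Pi/t+1/t^2)/n$. The receiver compares it with $(c(x^0)+c(x^1))/2$ and runs the corresponding SIC decoder. By Chebyshev's inequality, it selects the wrong decoder with probability $O(1/n)$, uniformly over the SNRs counted in (\ref{ach}). The vectors $x^0$ and $x^1$ satisfy (\ref{kkt}) with $\lambda=\bar\lambda$, and $G(x^a)=\oG^\star+\bar\lambda(c(x^a)-1)$ for $a=0,1$. The bound (\ref{achsum}) is trivial for the zero vector. Averaging (\ref{achsum}) over the two codes therefore gives a nested score of at least
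\begin{align*}
\oG^\star+\varepsilon\bar\lambda\,w(\bar x)-O(1/n).
\end{align*}
This completes the proof of Theorem \ref{thm:av}.

\appendices

\section{Proof of Lemma \ref{lem:max} \label{app:max}}

The ordering and the condition (\ref{kkt}) are known from \cite{mahmood}; we include a short derivation. As $G$ is strictly increasing in each coordinate, $\cX^\star$ is also the set of maximizers over $\{x\ge0:c(x)\le1\}$. If $x_i<x_{i+1}$, exchanging these coordinates increases $G$ and decreases $c$. Hence a maximizer $x^\star$ is nonincreasing. Let $\ell$ be its number of positive coordinates. The Lagrange condition on these coordinates is (\ref{kkt}). With $y_i=\theta/x_i^\star$, it reads $\psi(y_i)=\lambda\theta b^{i-1}/d_i$. Thus
\begin{align}
\psi(y_1)<\cdots<\psi(y_\ell),\qquad y_1<\cdots<y_\ell, \label{psiorder}
\end{align}
and $x^\star$ is $\ell$-layered.

Put $c_i=b^{i-1}x_i^\star$ and $\mathcal H=\{h\in\mathbb R^\ell:\sum_ic_ih_i=0\}$. For $h\in\mathcal H$, the point with active coordinates $x_i^\star(1+sh_i)$ stays in $\mathcal S_K$ for small $|s|$. By (\ref{gder}) and (\ref{kkt}), the first three derivatives of $G$ along this line at $s=0$ are $0$, $\lambda q_2(h)$ and $\lambda q_3(h)$, where
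\begin{align*}
q_2(h)=\sum_{i\le\ell}c_i(y_i-2)h_i^2,\qquad q_3(h)=\sum_{i\le\ell}c_i(y_i^2-6y_i+6)h_i^3.
\end{align*}
Optimality implies $q_2\le0$ on $\mathcal H$. If $\ell\ge2$, a direction supported on the last two coordinates then shows that $y_{\ell-1}<2$.

We claim that $q_2$ is negative definite on $\mathcal H$. Suppose that $q_2(h)=0$ for some nonzero $h\in\mathcal H$. Then $\ell\ge2$, and optimality requires $q_3(h)=0$. Since $h$ maximizes $q_2$ on $\mathcal H$, the product $(y_i-2)h_i$ does not depend on $i$. It cannot vanish, for then $h_i=0$ for all $i<\ell$ and hence $h=0$. After scaling, $h_i=1/(y_i-2)$. Thus $h_i<0$ for $i<\ell$, which forces $h_\ell>0$ and $y_\ell>2$. Using $\sum_ic_ih_i=0$,
\begin{align}
q_3(h)=\sum_{i\le\ell}c_i(h_i-2h_i^2-2h_i^3)=-2\sum_{i<\ell}c_ih_i(h_i-h_\ell)(1+h_i+h_\ell). \label{q3}
\end{align}
To find the sign of the last factor, we use a comparison from \cite[Section VI]{mahmood}. Let $u=y_\ell-1>1$. Then
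\begin{align*}
\ln\psi(1+1/u)-\ln\psi(1+u)=u-1/u-2\ln u>0,
\end{align*}
since the middle expression vanishes at $u=1$ and has derivative $(1-1/u)^2$. For $i<\ell$, (\ref{psiorder}) now gives $\psi(y_i)<\psi(1+1/u)$. Both arguments are in $(0,2)$, so $y_i<1+1/u$. Consequently,
\begin{align*}
1+h_i+h_\ell=\frac{(y_i-1)(y_\ell-1)-1}{(y_i-2)(y_\ell-2)}>0.
\end{align*}
Also $h_i(h_i-h_\ell)>0$, so (\ref{q3}) is strictly negative. This contradiction proves the claim.

Write $r=r_0+r_1$, where $r_0=\sum_{i\le\ell}b^{i-1}(x_i-x_i^\star)$ and $r_1=\sum_{i>\ell}b^{i-1}x_i$. By the claim and compactness of the unit sphere, $\lambda q_2(h)-a_0(\sum_ic_ih_i)^2$ is negative definite on $\mathbb R^\ell$ for large $a_0$. Taylor's theorem gives, near $x^\star$ and for some $a_1\in(0,\lambda/2]$,
\begin{align*}
\sum_{i\le\ell}d_ig(x_i)\le G(x^\star)+\lambda r_0+\frac{a_0}2r_0^2-a_1\sum_{i\le\ell}(x_i-x_i^\star)^2.
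\end{align*}
We have $r_0^2\le2r^2+2r_1^2$. Since $g'(0)=0$, we also have $\sum_{i>\ell}d_ig(x_i)+a_0r_1^2\le\lambda r_1/2$ near $x^\star$. These inequalities prove (\ref{growth}). Taking $r=0$ shows that every maximizer is isolated, so the compact set $\cX^\star$ is finite.

\section{Proof of Lemma \ref{lem:av} \label{app:av}}

The problem (\ref{Gbar}) is concave with linear constraints, and $\bar g'>0$. Hence there is $\bar\lambda>0$ such that its solutions are exactly the points of $\mathcal S_K$ that maximize
\begin{align}
\bar\lambda+\sum_{i=1}^K\big[d_i\bar g(x_i)-\bar\lambda b^{i-1}x_i\big] \label{lag}
\end{align}
over $x\ge0$. The derivative $\bar g'$ equals $1/(e\theta)$ on $[0,\theta]$ and decreases strictly to zero afterwards. The $i$th summand is therefore maximized only at $0$ if $\lambda_i<\bar\lambda$, and exactly on $[0,\theta]$ if $\lambda_i=\bar\lambda$. If $\lambda_i>\bar\lambda$, its only maximizer is the solution $x_i>\theta$ of $\psi(\theta/x_i)=\bar\lambda/(e\lambda_i)$, which is (\ref{wf}).

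The levels $\lambda_i$ are distinct, so at most one coordinate is undetermined, and $c(x)=1$ fixes it. This proves uniqueness. The positive coordinates form a nonempty initial segment, so $\bar\lambda=d_1\bar g'(\bar x_1)$. This proves part 1.

Part 2 follows from (\ref{lag}), because $g\le\bar g$ with equality exactly on $\{0\}\cup[\theta,\infty)$.

For $x^\star\in\overline\cX$, the positive coordinates form an initial segment, are at least $\theta$, and satisfy (\ref{kkt}) with $\lambda=\bar\lambda$. They are strictly decreasing because $g''<0$ on $[\theta,\infty)$. The function $d_ig(x_i)-\bar\lambda b^{i-1}x_i$ has a negative second derivative at each positive coordinate of $x^\star$ and a negative first derivative at each zero coordinate. This gives (\ref{growth}) with $a_0=0$.

\section{Proof of Theorem \ref{thm:gap} \label{app:gap}}

We have $y_{i,k+1}<y_{i,k}$ for $i<k$, and $y_{k,k+1}<1$. Thus $A_{k+1}>A_k+b^{k-1}$, and the intervals are disjoint.

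Since $g\le\bar g$ and $\bar x$ is unique, $\oG^\star\ge G^\star$, with equality if and only if $g(\bar x_i)=\bar g(\bar x_i)$ for all $i$. This fails exactly when $\bar x_k\in(0,\theta)$ for some $k$. In that case, Lemma \ref{lem:av} gives $\bar\lambda=\lambda_k$ and
\begin{align}
\bar x=\theta\,(1/y_{1,k},\ldots,1/y_{k-1,k},\,q,\,0,\ldots,0),\qquad0<q<1. \label{frac}
\end{align}
The constraint $c(\bar x)=1$ becomes $1/\theta=A_k+qb^{k-1}$. Conversely, if this equation holds for some $q\in(0,1)$, the vector (\ref{frac}) lies in $\mathcal S_K$ and maximizes (\ref{lag}) with multiplier $\lambda_k$. It is therefore the solution of (\ref{Gbar}).

\section{Proof of Lemma \ref{lem:id} \label{app:id}}

Put $D_p^j(t)=J^j(t)-n\ln(1+pt)$, so that $D^j_p(0)=0$. Fix $j$ and $p$, and omit them from the notation. For $u<t$, let
\begin{align*}
v=\frac p{1+pu},\qquad y=1+v(t-u)=\frac{1+pt}{1+pu},\qquad\mathbf R=\bY_t-\bY_u-(t-u)\widehat\bX_u.
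\end{align*}
Evaluating the Gaussian integral gives
\begin{align}
\ln\widetilde L(u,t)=\widehat\bX_u\cdot(\bY_t-\bY_u)-\frac{t-u}2\|\widehat\bX_u\|^2-n\ln y+\frac{v\|\mathbf R\|^2}{2y}. \label{gint}
\end{align}
By definition, $J(t)-J(u)=\ln(L_t(M)/L_u(M))-\ln\widetilde L(u,t)+\Lambda(u,t)$. Substituting (\ref{gint}) and then $\mathbf R=(t-u)\be_u+\bB_t-\bB_u$ yields
\begin{align}
D(t)-D(u)&=\be_u\cdot\mathbf R-\frac{t-u}2\|\be_u\|^2-\frac{v\|\mathbf R\|^2}{2y}+\Lambda(u,t)\notag\\
&=\frac{(t-u)(1+pu)\,q_u+(1+pu)U_u(t)-pV_u(t)}{1+pt}+\Lambda(u,t), \label{incr}
\end{align}
where $q_u=\frac12\|\be_u\|^2-np/(1+pu)$. For $j=0$ and $u=0$, we have $q_0=n(\Pi-p)$, so
\begin{align}
\Big(p+\frac1t\Big)D_p^0(t)=n(\Pi-p)+\frac{U_0^0(t)-pV_0(t)}t+\Big(p+\frac1t\Big)\Lambda_p^0(0,t). \label{first}
\end{align}

Now let $j\ge1$. Since $dL_u^{[j]}=L_u^{[j]}\,\widehat\bX_u\cdot d\bY_u$, It\^o's formula gives
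\begin{align}
J(u)=\frac12\int_0^u\|\be_s\|^2\,ds+N(u), \label{vw}
\end{align}
which is the vector form of \cite[Proposition 1]{venkat}. Outside a single null set, $D(u)-N(u)$ is therefore continuously differentiable with derivative $q_u$, for every $p$. The rest of the proof is ordinary calculus along each path.

Let $h(u)=(1+pu)/(t-u)$, so that $h'(u)=(1+pt)/(t-u)^2$. By (\ref{incr}), the terms containing $q_u$ cancel in the following derivative:
\begin{align*}
\frac{d}{du}\Big\{h(u)\big[D(t)-D(u)+N(u)\big]\Big\}=\frac{(1+pu)U_u(t)-pV_u(t)+(1+pt)\big(N(u)+\Lambda(u,t)\big)}{(t-u)^2}.
\end{align*}
Integrate over $[0,s]$, where $s<t$, and multiply by $(t-s)/s$. The result is
\begin{align}
\Big(p+\frac1t\Big)D_p^j(t)-\Big(p+\frac1s\Big)D_p^j(s)=\Xi^j(p,s,t)+\Big(p+\frac1t\Big)\int\Lambda_p^j(u,t)\,\nu_{s,t}(du). \label{two}
\end{align}

By (\ref{post}) and the first identity in (\ref{alg}),
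\begin{align*}
\ln\pi_j^{[j-1]}(t_j)=J^{j-1}(t_j)-J^j(t_j)-n\ln b=D_{\beta_{j-1}}^{j-1}(t_j)-D_{\beta_j}^j(t_j).
\end{align*}
Summing with weights $w_j$, and using $\beta_\ell=0$, gives
\begin{align*}
\sum_{j=1}^\ell w_j\ln\pi_j^{[j-1]}(t_j)=w_1D_{\beta_0}^0(t_1)+\sum_{j=1}^{\ell-1}\big[w_{j+1}D_{\beta_j}^j(t_{j+1})-w_jD_{\beta_j}^j(t_j)\big]-w_\ell J^\ell(t_\ell).
\end{align*}
By the second identity in (\ref{alg}), the first term is the left-hand side of (\ref{first}) at $(p,t)=(c(x),t_1)$. The $j$th bracket is $b^j$ times the left-hand side of (\ref{two}) at $(p,s,t)=(\beta_j,t_j,t_{j+1})$. This proves (\ref{id}). The weights $d_i$ played no role, so the blocks may be relabeled.

\section{Proof of Lemma \ref{lem:coarse} \label{app:coarse}}

For $i\in[K]$, let $\mathcal G_i=\{(Kk+i)\zeta:k=0,1,\ldots\}\cap(0,t_{\max}+K\zeta]$. These grids are disjoint. Their union has $O(\ln^3n)$ points, spaced at least $\zeta$ apart. Put $h_i(m,t)=\E[\ln\pi_i(t)\mid M=m]$. Let $\mathcal E$ be the event on which the following hold:
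\begin{enumerate}
\item[(a)] $|\ln\pi_i(t)-h_i(M,t)|\le n^{3/4}$ for all $i$ and $t\in\mathcal G_i$;
\item[(b)] for all $i\notin\cI$ and $s\le t$, $\pi_i^\cI(s)\ge1/n$ implies $\pi_i^\cI(t)\ge1/n^2$;
\item[(c)] $\Xi(x)+\Theta(x)\le n^{3/4}$ for every labeling of the blocks and every nonzero layered $x$ with thresholds in $\bigcup_i\mathcal G_i$.
\end{enumerate}

We check that $\PP(\mathcal E^c)\le C/n$. The gradient of $\ln L_t^\cI$ with respect to $\bY_t$ is a convex combination of codewords. Given $M$, the variable $\ln\pi_i(t)$ is thus a $C\sqrt n$-Lipschitz function of $\bB_t$. Each inequality in (a) fails with probability at most $2\exp(-\sqrt n/(C\ln n))$.

For (b), apply Ville's inequality to the martingale $1/\pi_i^\cI$ from the first time that it is at most $n$. It subsequently exceeds $n^2$ with probability at most $1/n$.

In (c), all thresholds lie in $[\zeta,C\ln n]$, so the coefficients in (\ref{Xij}), (\ref{Xi}) and (\ref{Theta}) are at most $(\ln n)^C$. By (\ref{bdg}), (\ref{ville}) and Minkowski's inequality, the positive part of $\Xi(x)+\Theta(x)$ has $L^8$ norm at most $\sqrt n(\ln n)^C$. Each of the at most $(\ln n)^C$ inequalities in (c) therefore fails with probability at most $n^{-2}(\ln n)^C$. A union bound proves $\PP(\mathcal E^c)\le C/n$.

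Define
\begin{align*}
s_i(m)=\min\{t\in\mathcal G_i:h_i(m,t)\ge-2n^{3/4}\},\qquad z_i'(m)=(b-1)/s_i(m),
\end{align*}
with $\min\emptyset=\infty$. Suppose that $\mathcal E$ occurs. If $T_i<\infty$, the first $t\in\mathcal G_i$ with $t\ge T_i$ satisfies $\ln\pi_i(t)\ge-2\ln n$, by (b) and $\chi\ge1/n$. Hence (a) gives
\begin{align}
s_i(M)\le T_i+K\zeta. \label{sT}
\end{align}
The finite values among the $s_i(M)$ are distinct, and (a) gives $\ln\pi_i(s_i(M))\ge-3n^{3/4}$ for each of them. Label the blocks in increasing order of $s_i(M)$, and apply Lemma \ref{lem:id} and (c) to $z'(M)^\downarrow$. Since $n^{-1/4}(\ln n)^C\le\zeta$, the message $m=M$ satisfies
\begin{align}
c(z'(m)^\downarrow)\le\Pi(m)+\zeta. \label{zprime}
\end{align}
This is also trivially true if $z'(M)=0$.

Condition (\ref{zprime}) depends only on $m$. If it fails, set $z(m)=0$. If it holds, then $s_i(m)\ge(b-1)/(\Pi_0+1)$ for all $i$, and we set $z_i(m)=(b-1)/(s_i(m)-K\zeta)$. In this case $z_i(m)\le z_i'(m)+C\zeta$, which proves part 1. Part 2 holds because all grid points are at most $C\ln n$. Finally, (\ref{sT}) gives $\xi\le z(M)$ on $\mathcal E$, which proves part 3.

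\section{Proof of Lemma \ref{lem:fine} \label{app:fine}}

If $\ell=0$, take $\Xi^\circ=Q=0$. Assume $\ell\ge1$, write $\beta_j^\star=\beta_j(x^\star)$, and define the bounded stopping times
\begin{align*}
\widetilde T_j=\min\{\max\{T_j,\,t_j^\star-\delta\},\,t_j^\star+\delta\},\qquad j\le\ell.
\end{align*}
On $\mathcal U=\mathcal U(x^\star)$, the vector $\xi$ is $\ell$-layered with thresholds $T_j=\widetilde T_j$. Moreover, each of $|T_j-t_j^\star|$, $|\beta_j(\xi)-\beta_j^\star|$ and $|w_j(\xi)-w_j(x^\star)|$ is at most $C\rho/\sqrt n$. We estimate the terms of (\ref{id}) at $x=\xi$. All pathwise bounds below are on $\mathcal U$, while all moments are over the whole probability space.

\subsection{The posterior terms}

By continuity, $\pi_j^{[j-1]}(T_j)\ge\chi(T_j)$. As $t_j^\star\in\mathcal T$, (\ref{chi}) gives $\ln\chi(T_j)\ge-\frac12\ln n-C\rho$. Since $\ln n\le\sqrt n$,
\begin{align}
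\sum_{j\le\ell}w_j(\xi)\ln\pi_j^{[j-1]}(T_j)\ge-\frac12w(x^\star)\ln n-C\rho. \label{part1}
\end{align}

\subsection{The term $\Theta$}

The parameter $p=\beta_j(\xi)$ is random, so (\ref{ville}) must be made uniform in $p$. Put $p_k=k/\sqrt n$ for integers $k\ge0$, and define
\begin{align*}
Q_u^j=\sup_{k\ge0}\Big[\sup_{t\ge u}\Lambda_{p_k}^j(u,t)-|k-\sqrt n\,\beta_j^\star|\Big]^+.
\end{align*}
By (\ref{ville}) and a union bound, $\PP(Q_u^j>y)\le Ce^{-y}$. Thus $\|Q_u^j\|_4\le C$, uniformly in $u$.

Fix $u<t$. By (\ref{gint}), $\Lambda_p^j(u,t)$ depends on $p$ only through
\begin{align*}
-n\ln y-\frac{n\hat y}{y},\qquad\text{where}\quad y=y(p)=\frac{1+pt}{1+pu},\quad\hat y=\frac{\|\mathbf R\|^2}{2n(t-u)}.
\end{align*}
This expression increases for $y<\hat y$ and decreases for $y>\hat y$. Also $y(p)\ge1$ and $0<y'(p)\le t$. Its maximum over $p\in[p_k,p_{k+1}]$ is therefore attained at an endpoint, unless $y(p_k)<\hat y<y(p_{k+1})$. In that case, the maximum exceeds the value at $p_k$ by
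\begin{align*}
n\Big[\frac{\hat y}{y(p_k)}-1-\ln\frac{\hat y}{y(p_k)}\Big]\le\frac n2\big(\hat y-y(p_k)\big)^2\le\frac{t^2}2.
\end{align*}
It follows that $\Lambda_{\beta_j(\xi)}^j(u,T_{j+1})\le Q_u^j+C\rho$ for $0\le j<\ell$ and $u<T_{j+1}$. The densities of the measures $\nu_{T_j,T_{j+1}}$ are bounded by a constant, so
\begin{align}
\Theta(\xi)\le C\rho+C\Big[Q_0^0+\sum_{j=1}^{\ell-1}\int_0^{t_j^\star+\delta}Q_u^j\,du+\sup_{t\ge0}\,(-J^\ell(t))\Big]. \label{part2}
\end{align}
The bracket is nonnegative and has bounded $L^4$ norm.

\subsection{The term $\Xi$}

We freeze the coefficients at $x^\star$ but keep the stopping times in the martingales. Fix $1\le j<\ell$. For $0\le u\le t_j^\star+\delta$, which ensures $\widetilde T_{j+1}-u>\delta$, put
\begin{align*}
\mathbf m_u=\big(U_u^j(\widetilde T_{j+1}),\,V_u(\widetilde T_{j+1}),\,N^j(u)\big),\qquad\mathbf k(u;p,s,t)=\frac{t-s}{s(t-u)^2}\,(1+pu,\,-p,\,1+pt).
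\end{align*}
By optional stopping, $\mathbf m_u$ and $N^j(\widetilde T_j)$ have conditional mean zero given $M$. By (\ref{bdg}), their $L^4$ norms are at most $C\sqrt n$. Both properties pass to
\begin{align*}
\Xi_j^\circ\coloneqq\int_0^{t_j^\star}\mathbf k(u;\beta_j^\star,t_j^\star,t_{j+1}^\star)\cdot\mathbf m_u\,du-\Big(\beta_j^\star+\frac1{t_j^\star}\Big)N^j(\widetilde T_j).
\end{align*}
Compare this with (\ref{Xij}). On the relevant compact set of parameters, $\mathbf k$ is bounded and Lipschitz. For $u$ between $t_j^\star$ and $T_j$, we have $1+\sqrt n|u-t_j^\star|\le C\rho$. Accounting separately for the change of coefficients and the change of the upper limit gives
\begin{align}
\big|\Xi^j(\beta_j(\xi),T_j,T_{j+1})-\Xi_j^\circ\big|&\le C\rho\,\frac1{\sqrt n}\bigg(\int_0^{t_j^\star+\delta}\|\mathbf m_u\|\,du+|N^j(\widetilde T_j)|\bigg)\notag\\
&\qquad+C\rho^{3/2}\int_0^{t_j^\star+\delta}\frac{\|\mathbf m_u\|\,du}{(1+\sqrt n\,|u-t_j^\star|)^{3/2}}. \label{part3}
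\end{align}
The factors multiplying $C\rho$ and $C\rho^{3/2}$ have bounded $L^4$ norms. This follows from Minkowski's inequality and $\int_{\mathbb R}(1+\sqrt n|u|)^{-3/2}du=4/\sqrt n$.

Similarly, $\Xi_0^\circ\coloneqq(U_0^0(\widetilde T_1)-\beta_0^\star V_0(\widetilde T_1))/t_1^\star$ has conditional mean zero and $L^4$ norm at most $C\sqrt n$. It differs from the first term of (\ref{Xi}) by at most $C\rho\,(|U_0^0(\widetilde T_1)|+|V_0(\widetilde T_1)|)/\sqrt n$.

Set $\Xi^\circ=\sum_{j=0}^{\ell-1}b^j\Xi_j^\circ$. Substitute the last estimate and (\ref{part1})--(\ref{part3}) into (\ref{id}), and use $1\le\rho\le\rho^{3/2}$. This gives (\ref{fine}) with a variable $Q\ge0$ of bounded $L^4$ norm.

\section{Proof of Lemma \ref{lem:ach} \label{app:ach}}

Fix the message $m$ and an SNR $t\ge t_1/2$. Let $\bY^{(j)}=\bY_t-t\sum_{i<j}\bC_i(m_i)$ be the input to stage $j$ after correct cancellation. Stage $j$ maximizes, over its codewords $\mathbf c$, the metric
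\begin{align*}
\imath_j(\mathbf c,\mathbf y)=nf_j(t)+\frac{\|\mathbf y\|^2}{2t(1+\beta_{j-1}t)}-\frac{\|\mathbf y-t\mathbf c\|^2}{2t(1+\beta_jt)},\qquad f_j(t)=\ln\frac{1+\beta_{j-1}t}{1+\beta_jt},
\end{align*}
at $\mathbf y=\bY^{(j)}$. We have $f_j'>0$ and, by (\ref{alg}), $f_j(t_j)=\ln b$.

For fixed $\mathbf y$, the function $e^{\imath_j(\cdot,\mathbf y)}$ is the density, relative to $\mathcal N(\mathbf 0,\alpha_j\bI_{2n})$, of a Gaussian law with covariance $\frac{\alpha_j(1+\beta_jt)}{1+\beta_{j-1}t}\bI_{2n}$. Under this law, $\imath_j$ is a constant minus $\frac{\alpha_jt}{2(1+\beta_{j-1}t)}$ times a noncentral chi-square variable with $2n$ degrees of freedom. Such a variable has an independent central $\chi^2_{2n-1}$ summand, so its density is at most $C/\sqrt n$. The scale factor is bounded below for $t\ge t_1/2$. Changing measure, an independent codeword $\overline\bC$ therefore satisfies
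\begin{align*}
\PP(\imath_j(\overline\bC,\mathbf y)\ge s)\le\frac{C_1}{\sqrt n}\int_s^\infty e^{-s'}ds'=\frac{C_1e^{-s}}{\sqrt n}
\end{align*}
for all $\mathbf y$ and $s$, with a fixed constant $C_1$.

Write $\bY_t=t\bX+\sqrt t\,\bZ_0$ and $\bC_i(m_i)=\sqrt{\alpha_i}\,\bZ_i$, where $\bZ_0,\ldots,\bZ_\ell$ are independent standard Gaussian vectors. Their normalized Gram matrix $\Gamma=(\bZ_i\cdot\bZ_k/(2n))_{i,k}$ satisfies $\E\Gamma=\bI$ and $\E\|\Gamma-\bI\|^4\le C/n^2$. The normalization factor in Definition \ref{def:pds} is a smooth function of $\Gamma$ near $\bI$ and equals one at $\bI$. Hence $\imath_j(\bC_j(m_j),\bY^{(j)})=nF_j(t,\Gamma)$ for a function $F_j$ that does not depend on $n$. For $\Gamma$ near $\bI$, this function is smooth and
\begin{align}
|F_j(t,\Gamma)-f_j(t)|\le C(1+t)\|\Gamma-\bI\|. \label{Fclose}
\end{align}

The competing codewords are independent of $\bZ_0,\ldots,\bZ_\ell$. Apply the union bound conditionally on these vectors. The probability that stage $j$, given the input $\bY^{(j)}$, makes an error is at most
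\begin{align}
\E\min\big\{1,\,C_1n^{-1/2}b^ne^{-nF_j(t,\Gamma)}\big\}=\PP(F_j(t,\Gamma)\le r_n),\qquad r_n\coloneqq\ln b-\varepsilon+\frac{\ln C_1+E}n, \label{rcu}
\end{align}
where $E$ is an independent exponential variable with mean one. The first $j$ SIC decisions are correct if none of the first $j$ such errors occurs.

By the implicit function theorem, the equation $F_j(t,\Gamma)=s$ has a smooth solution $t=\tau(\Gamma,s)$ near $t_j$, for $(\Gamma,s)$ near $(\bI,\ln b)$. Let $\mathcal A=\{\|\Gamma-\bI\|\le n^{-1/4},\ E\le\ln n\}$, so that $\PP(\mathcal A^c)\le C/n$. Put $t_0=0$ and consider $t\in[(t_{j-1}+t_j)/2,\,t_{\max}]$. On $\mathcal A$, (\ref{Fclose}) shows that $F_i(t,\Gamma)>r_n$ for all $i<j$. Also, $F_j(t,\Gamma)>r_n$ if and only if $t>\tau(\Gamma,r_n)$. Near $t_j$ this follows from $\partial_tF_j>0$, and elsewhere it follows from (\ref{Fclose}).

Use (\ref{rcu}) for stages $1,\ldots,j$ and integrate over this range of SNRs. The left-hand side of (\ref{ach}) is then at least
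\begin{align*}
\E\big[\mathbf 1_{\mathcal A}\,\phi(\Gamma,r_n)\big]-\frac Cn,\qquad\phi(\Gamma,s)\coloneqq g\Big(\frac{b-1}{\tau(\Gamma,s)}\Big).
\end{align*}
By the Cauchy--Schwarz inequality, $\E[\mathbf 1_{\mathcal A}(\Gamma-\bI)]=-\E[\mathbf 1_{\mathcal A^c}(\Gamma-\bI)]=O(1/n)$. Moreover, $\E[\mathbf 1_{\mathcal A}(r_n-\ln b)]=-\varepsilon+O(1/n)$, and both $\Gamma-\bI$ and $r_n-\ln b$ have second moments $O(1/n)$. Taylor's theorem gives
\begin{align*}
\E\big[\mathbf 1_{\mathcal A}\,\phi(\Gamma,r_n)\big]=\phi(\bI,\ln b)-\varepsilon\,\partial_s\phi(\bI,\ln b)+O(1/n).
\end{align*}
Finally, solving $f_j(t)=s$ shows that
\begin{align*}
\phi(\bI,s)=g\Big((b-1)\frac{\beta_{j-1}-e^s\beta_j}{e^s-1}\Big).
\end{align*}
At $s=\ln b$, this function has value $g(x_j)$ and derivative $-b\,(\beta_j+x_j/(b-1))\,g'(x_j)=-b^{1-j}w_j(x)g'(x_j)$. This proves (\ref{ach}).

\end{document}
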